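# Zeroth-Order Algorithms for Nonconvex-Strongly-Concave Minimax Problems with Complexity $\tilde{\mathcal O}\big((d_1+d_2\min\{d_2,\sqrt\kappa\})\,\epsilon^{-2}\big)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth minimax problems that are nonconvex in $x\in\mathbb R^{d_1}$, strongly concave in $y\in\mathbb R^{d_2}$, and accessible only through function values. Wang, Balasubramanian, Ma and Razaviyayn showed that $\tilde{\mathcal O}((\kappa d_1+\kappa^2d_2)\epsilon^{-2})$ values suffice to find an $\epsilon$-stationary point, where $\kappa$ is the condition number. Accelerated first-order methods run with finite differences need $\tilde{\mathcal O}(\sqrt\kappa(d_1+d_2)\epsilon^{-2})$ values. We give two algorithms, with complexities $\tilde{\mathcal O}((d_1+d_2^2)\epsilon^{-2})$ and $\tilde{\mathcal O}((d_1+\sqrt\kappa\,d_2)\epsilon^{-2})$. The first depends on $\kappa$ only through logarithms. Both allow nonlinear coupling and convex constraints on $y$. For $d_1\ge d_2$, the resulting factor $d_1+d_2\min\{d_2,\sqrt\kappa\}$ is the best possible, up to logarithms, in a bound that holds at every accuracy.

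## 1 Introduction

A zeroth-order algorithm sees only values of its objective, so its cost grows with the dimension. A minimax problem has two dimensions, and they can be very different. For example, a black-box attack on an ensemble of classifiers has one primal variable per pixel and one dual variable per classifier. We study how the two dimensions and the conditioning interact in

$$\min_{x\in\mathbb R^{d_1}}\ g(x),\qquad g(x):=\max_{y\in\mathcal Y}f(x,y),\tag{1}$$

where $\mathcal Y\subset\mathbb R^{d_2}$ is convex, $f$ is smooth, and $f(x,\cdot)$ is strongly concave.

With gradients, the complexity of (1) is well understood. Gradient descent ascent finds an $\epsilon$-stationary point with $\mathcal O(\kappa^2\epsilon^{-2})$ gradients [5]. Accelerated proximal methods use $\tilde{\mathcal O}(\sqrt\kappa\,\epsilon^{-2})$ gradients [6, 7], and this is optimal in high dimension [7]. When one block is small, it can be handled by cutting planes [8, 9].

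Zeroth-order methods for (1) were analyzed by Liu et al. [2] and by Wang, Balasubramanian, Ma and Razaviyayn [1]. Theorem 2 of [1] gives the bound $\mathcal O(\kappa(d_1+\kappa d_2\log\epsilon^{-1})\epsilon^{-2})$. Later work added variance reduction [3] and treated the Polyak–Łojasiewicz condition [4]. For exact values, the best bounds we can extract from the literature come from running the first-order methods above with finite differences. Together they give $\tilde{\mathcal O}((d_1+d_2)\min\{d_2,\sqrt\kappa\}\epsilon^{-2})$. Each of these methods pays $d_1$ queries for every dual step.

**Our Contributions.** We show that all the dual steps of a proximal subproblem can share a single payment of $\tilde{\mathcal O}(d_1)$.

1. The Cut-and-Merge algorithm (`ZO-CM`) has complexity $\tilde{\mathcal O}((d_1+d_2^2)\epsilon^{-2})$. Thus, when $d_2\le\sqrt{d_1}$, problem (1) costs no more than smooth minimization in $\mathbb R^{d_1}$, up to logarithms.
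2. The Multilevel Accelerated Ascent algorithm (`ZO-MAA`) has complexity $\tilde{\mathcal O}((d_1+\sqrt\kappa\,d_2)\epsilon^{-2})$.
3. By reduction from recent lower bounds for minimization [10, 11], the factor $d_1+d_2\min\{d_2,\sqrt\kappa\}$ is nearly optimal, in the sense made precise in Section 4.

| Algorithm | Factor multiplying $\epsilon^{-2}$ |
|---|---|
| `ZO-GDA` [1] | $\kappa^5d_1+\kappa^5d_2$ |
| `ZO-GDMSA` [1] | $\kappa d_1+\kappa^2d_2$ |
| Accelerated methods [6, 7] | $\sqrt\kappa\,d_1+\sqrt\kappa\,d_2$ |
| Nested cutting planes as in [8], in a proximal loop | $d_2d_1+d_2^2$ |
| `ZO-CM` (Theorem 1) | $d_1+d_2^2$ |
| `ZO-MAA` (Theorem 2) | $d_1+\sqrt\kappa\,d_2$ |

*Table 1: Dependence of the number of function values on $d_1,d_2,\kappa$, with logarithms omitted. Rows three and four are not stated in the cited papers. They follow by replacing gradients with finite differences.*

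Section 2 gives the assumptions and the gradient estimator. Section 3 presents the algorithms and their complexities, and Section 4 the lower bounds. All proofs are in the appendices.

## 2 Preliminaries

A function is *$K$-smooth* if its gradient is $K$-Lipschitz in the Euclidean norm.

**Assumption 1.** The set $\mathcal Y$ and the positive constants below are known.

- $f$ is $\ell$-smooth on $\mathbb R^{d_1+d_2}$.
- $\mathcal Y$ is nonempty, compact and convex, with diameter at most $D$.
- $f(x,\cdot)$ is $\tau$-strongly concave on $\mathcal Y$ for every $x$, and $\kappa:=\ell/\tau\ge1$.
- The initial point satisfies $g(x_0)-\inf g\le\Delta$.

This is the setting of [1, Theorem 2]. As there, finite-difference probes may leave $\mathcal Y$. By [5, Lemma 4.3], $g$ is $2\kappa\ell$-smooth and $\nabla g(x)=\nabla_xf(x,y^*(x))$, where $y^*(x)$ is the maximizer in (1).

All logarithms are collected in the integer

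$$L:=L_0+\Big\lceil\log_2\big(d_1d_2\kappa\,(1+\ell D/\epsilon)(1+\ell\Delta/\epsilon^2)\big)\Big\rceil .$$

The letter $C$ denotes absolute constants that do not depend on $L_0$. The absolute constant $L_0$ is chosen last, so that the finitely many conditions such as $C/L\le1/100$ used below all hold.

### 2.1 Zeroth-order gradient estimator

If $F$ is $K$-smooth, then $(F(x+\mu u)-F(x))/\mu$ differs from $\langle\nabla F(x),u\rangle$ by at most $K\mu\|u\|^2/2$. All derivatives in our algorithms are computed in this way. In Algorithms 2 and 3, $\mu$ is chosen so that each directional derivative, and each full partial gradient, has error at most $\nu:=e^{-20L}$.

Let $v\in\mathbb R^{d_1}$ be a gradient whose inner products can be measured in this way with $\mathcal O(1)$ queries each. Let $\sigma_0>0$ be a noise level.

> **`Sample`$(v)$.** For $i=1,2,\dots$, draw $u_i\sim N(0,I_{d_1})$ and $\gamma_i\sim N(0,1)$, and measure $b_i=\langle v,u_i\rangle+\sigma_0\gamma_i$. Stop at the first $k\ge L^2$ with $\|(b_1,\dots,b_k)\|\le\sigma_0k$. Return
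> $$\sigma_0\sum_{i\le k}b_iu_i\Big/\|(b_1,\dots,b_k)\|.$$

This is a self-normalized version of the Gaussian estimator of [14]. Lemma A.2 shows that it uses about $L^2+\|v\|^2/\sigma_0^2$ queries, and that its output is close to a draw from $N(v,\sigma_0^2I)$. So short vectors are cheap to estimate, and the law of the noise does not depend on $v$.

### 2.2 Complexity Measure

**Definition 2.1.** A random point $\bar x$ is *$\epsilon$-stationary* if $\mathsf E\|\nabla g(\bar x)\|^2\le\epsilon^2$.

This is the criterion of [1]. The complexity of an algorithm is the largest number of exact values of $f$ that it uses in any run. Other computation is not counted.

## 3 Zeroth-order Algorithms for Deterministic Minimax Problems

### 3.1 Reduction to a Local Problem

Both algorithms are subroutines for the following normalized task.

**Definition 3.1.** A *local problem* consists of a differentiable function $h$ on $\mathbb R^{d_1+d_2}$, a compact convex set $\mathcal Y'$, and a point $y_0\in\mathcal Y'$ with $h(0,y_0)=0$, such that:

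- $h(\cdot,y)$ is $1$-strongly convex and $3$-smooth;
- $h(x,\cdot)$ is $\kappa^{-1}$-strongly concave on $\mathcal Y'$;
- $\nabla_xh(x,\cdot)$ and $\nabla_yh(x,\cdot)$ are $1$-Lipschitz.

We write
$$c(y):=h(0,y),\qquad\phi(y):=\nabla_xh(0,y),\qquad\rho(y):=\max\{1,\|\phi(y)\|\},$$
and $\mathcal Y_0:=\{y\in\mathcal Y':\|y-y_0\|\le3\sqrt\kappa\}$. The problem is *regular* if $\|\phi(y_0)\|\le L^{-4}$ and $1\le\min_x\max_{y\in\mathcal Y'}h(x,y)\le2$. A point $y\in\mathcal Y_0$ is *good* if $c(y)\ge L^{-3}\rho(y)$.

A short step from $y_0$ toward a good point closes a fraction of order $L^{-6}$ of the dual gap. Algorithm 1 uses this inside an inexact proximal point loop, of the kind used in [6, 7].

> **Algorithm 1** (outer loop, given a subroutine and a query cap $Q$).
>
> Set $S=\lceil128\ell\Delta/\epsilon^2\rceil$, $\delta=\epsilon/(16\kappa\ell)$ and $\delta_0=\delta/(6L^4)$. For $s=0,\dots,S-1$:
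>
> 1. Let $h_s(x,y)=f(x,y)/\ell+\|x-x_s\|^2$. Let `Min`$(y)$ return a point $z$ with $\|\nabla_xh_s(z,y)\|\le\delta_0$, found by gradient descent from $x_s$.
> 2. Take any $y'\in\mathcal Y$, set $z'=$ `Min`$(y')$, and compute $p$ within $\delta$ of $\nabla_yh_s(z',y')$. Let $y$ maximize $\langle p,\cdot\rangle$ over $\mathcal Y$, and set $z=$ `Min`$(y)$.
> 3. For $\Gamma=2^{-i}(D+\delta)^2$, $i=0,1,\dots$, as long as $\Gamma>\delta^2/32$, repeat the following $9L^6$ times.
>    - Form the local problem $h(x,w)=[h_s(z+\sqrt\Gamma x,\sqrt\Gamma w)-h_s(z,y)]/\Gamma$, with $\mathcal Y'=\mathcal Y/\sqrt\Gamma$ and $y_0=y/\sqrt\Gamma$.
>    - Run the subroutine to get $\bar y$. If it would exceed $Q$ queries, stop it and set $\bar y=y_0$.
>    - Compute $n\in[\rho(\bar y),2\rho(\bar y)]$ from a full $x$-gradient. Set $y^+=y+(\sqrt\Gamma\bar y-y)/(2nL^3)$ and $z^+=$ `Min`$(y^+)$.
>    - If $h_s(z^+,y^+)>h_s(z,y)$, replace $(z,y)$ by $(z^+,y^+)$.
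> 4. Set $x_{s+1}=z$.
>
> Return $\bar x=x_{s+1}$ for an index $s$ that minimizes $\|x_{s+1}-x_s\|$.

**Proposition 3.1.** *Suppose that the subroutine only outputs points of $\mathcal Y'$. Suppose also that on every regular local problem it returns a good point within $Q$ queries, with probability at least $1-e^{-8L}$. Then Algorithm 1 uses at most $CL^7(Q+Ld_1+d_2)S$ queries. Its output is $\epsilon$-stationary, and $\|\nabla g(\bar x)\|\le\epsilon/2$ with probability at least $1-e^{-7L}$.*

### 3.2 Zeroth-Order Cut-and-Merge

In a regular problem, the dual solution $y^\star$ satisfies $h(x,y^\star)\ge1$ for all $x$. We test a candidate $w$ by taking a short, and therefore cheap, descent step in $x$. If the value falls below $3/4$, we cut $w$ away by the center-of-gravity method. Otherwise $h(\cdot,w)$ is large on a small ball.

Two such certificates can be merged into one for a ball nearly $\sqrt2$ times wider. This is the divide-and-conquer step of Chubanov's method for linear feasibility [12]. Here concavity lets a single dual point represent the merged certificate, so each directional derivative of it still costs $\mathcal O(1)$ queries.

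> **Algorithm 2** (`ZO-CM`).
>
> Set $J=\lceil\log_2d_2\rceil$, $N=2^J$, $\sigma_0^{-2}=L^{12}(d_1+Nd_2)$ and $t_j=L^{-3}\big(\sqrt2(1-1/L)\big)^{j-J}$.
>
> Let `Norm`$(y)=\max\{1,(L^{-6}\sum_{i\le L^6}\langle\phi(y),u_i\rangle^2)^{1/2}\}$, with fresh $u_i\sim N(0,I_{d_1})$.
>
> Initialize the global set $\mathcal K=\{y\in\mathcal Y_0:\langle\nabla_yh(0,y_0),y-y_0\rangle\ge0\}$. Return `Merge`$(0,J)$.
>
> **`Merge`$(u,0)$.** Repeat:
> 1. Let $w$ be the centroid of $\mathcal K$, $n=$ `Norm`$(w)$, and $x=u-$ `Sample`$(2t_0\phi(w)/n)$.
> 2. If $h(x,w)\ge3/4$, return $w$. Otherwise intersect $\mathcal K$ with $\{y:\langle\nabla_yh(x,w),y-w\rangle\ge0\}$.
>
> **`Merge`$(u,j)$, for $j\ge1$.**
> 1. Set $y_1=$ `Merge`$(u,j-1)$, $n_1=$ `Norm`$(y_1)$, and $u'=u-$ `Sample`$(t_{j-1}\phi(y_1)/n_1)$.
> 2. Set $y_2=$ `Merge`$(u',j-1)$ and $n_2=$ `Norm`$(y_2)$.
> 3. Return $(y_1/n_1+y_2/n_2)/(1/n_1+1/n_2)$.

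**Theorem 1.** *Under Assumption 1, Algorithm 1 with `ZO-CM` and $Q=L^8(d_1+d_2^2)$ returns an $\epsilon$-stationary point. The number of function values is*
$$\mathcal O\big(L^{15}(d_1+d_2^2)(1+\ell\Delta\epsilon^{-2})\big).$$

**Remark 1.** The condition number enters only through $L$. The theorem concerns queries only, since exact centroids are expensive to compute.

### 3.3 Zeroth-Order Multilevel Accelerated Ascent

The second subroutine replaces cuts by accelerated projected gradient steps. Let $N=2^J$ be the power of two in $[L^2\sqrt\kappa,2L^2\sqrt\kappa)$. The algorithm produces points $w_1,\dots,w_N\in\mathcal Y_0$, starting from $w_0=y_0$.

We record weighted averages as pairs $T=(Y,a)$ with $a>0$ and $Y/a\in\mathcal Y_0$. Define
$$P(x;T):=a\,h(x,Y/a),\qquad T_k:=N(y_0,1)+\sum_{i=1}^k(w_i,1).$$

A *block of height $j$* is a set $I=\{i+1,\dots,i+2^j\}\subseteq\{1,\dots,N\}$ with $2^j\mid i$. If $j\ge1$, its first and second halves are $I^-$ and $I^+$. If $j=0$, it is a *leaf*. Put $T_I:=T_i$, $H_I:=\sum_{k\in I}(w_k,1)$ and $M_I:=N/|I|$. With $R$ ranging over $1,2,4,\dots,M_I$, define

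$$F_{I,R}(x;H):=\frac{P(x;T_I+RH)-P(x;T_I)}R,\qquad G_I:=\sum_{R<M_I}\frac{F_{I,R}}{2R}+\frac{F_{I,M_I}}{M_I}.\tag{2}$$

The weights in $G_I$ sum to one. The primal steps use the vectors
$$v_I:=\nabla_xF_{I,M_I}(0;H_I),\qquad\text{and for a leaf }I=\{k\},\quad v'_I:=\nabla_xF_{I,N}(0;(w_{k-1},1)).$$

Each block receives a primal point $X_I$ when it starts. The dual objective at step $k$ is
$$\Psi_k(w):=\sum_{I\ni k}\big[G_I(X_I;T_{k-1}-T_I+(w,1))-G_I(X_I;T_{k-1}-T_I)\big].$$
Its gradient is a weighted sum of at most $(J+1)^2$ gradients $\nabla_yh$, with total weight $J+1$.

> **Algorithm 3** (`ZO-MAA`).
>
> Set $\sigma_0^{-2}=L^{10}(d_1+Nd_2)$, $\lambda=2L^2/N$, $\alpha=1/(NL^4)$ and $\eta_j=2\alpha(J+1-j)/\max\{j,1\}$.
>
> Call `Run`$(\{1,\dots,N\},0)$. Return the point $\bar y$ with $T_N=2N(\bar y,1)$.
>
> **`Run`$(I,u)$, for $I$ of height $j$.**
> 1. If $j=0$, replace $u$ by $u-$ `Sample`$(\eta_0v'_I)$.
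> 2. Set $X_I=u+\sigma_0\sqrt{L-n_I}\,\zeta$. Here $\zeta\sim N(0,I_{d_1})$ is fresh, and $n_I\le J+1$ is the number of `Sample` outputs accumulated in $u$.
> 3. If $I=\{k\}$, set $w_k=\mathrm{Proj}_{\mathcal Y_0}\big(w_{k-1}+\nabla\Psi_k(w_{k-1})/\lambda\big)$.
> 4. If $j\ge1$, call `Run`$(I^-,u)$ and then `Run`$(I^+,u-$ `Sample`$(\eta_jv_{I^-}))$.

**Theorem 2.** *Under Assumption 1, Algorithm 1 with `ZO-MAA` and $Q=L^{17}(d_1+\sqrt\kappa\,d_2)$ returns an $\epsilon$-stationary point. The number of function values is*
$$\mathcal O\big(L^{24}(d_1+\sqrt\kappa\,d_2)(1+\ell\Delta\epsilon^{-2})\big).$$

**Remark 2.** The proof rests on three observations.

- Every $X_I$ carries Gaussian noise of the same variance. The estimation error therefore acts as one fixed smoothing of $h$.
- The extrapolations in (2) force $\nabla_xh$ to be nearly affine in $y$ over each block, although the coupling is nonlinear.
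- The step sizes decrease with the height. This bounds $\sum_I\|v_I\|^2$, which is the quantity that determines the cost of `Sample`.

Several ingredients are borrowed. These are acceleration through gradients at running averages [18], the optimistic step at the leaves [17], binary-tree aggregation of noisy partial sums [16], and the view of update noise as smoothing [19].

## 4 Lower Bounds

**Theorem 3.** *Suppose that a randomized algorithm uses at most $Q$ values, and that on every instance satisfying Assumption 1 it returns $\bar x$ with $\|\nabla g(\bar x)\|\le\epsilon$ with probability at least $2/3$. Put $B=\ell\Delta/\epsilon^2$.*

1. *If $B\ge C$ and $d_1\ge CB\log(2+B)$, then $Q=\Omega(d_1B)$.*
2. *If $d_1\ge d_2$, $\kappa\ge192$, $B\ge108$ and $\ell D/\epsilon\ge21\sqrt\kappa$, then*
$$Q=\Omega\big(d_1+d_2\min\{d_2,\sqrt\kappa\}/\log^2\kappa\big).$$

**Remark 3.** Part 1 is immediate from [11]. In its range, our upper bound is optimal up to logarithms whenever $d_2\min\{d_2,\sqrt\kappa\}\le d_1$. Part 2, taken at $B=108$, shows that for $d_1\ge d_2$ no bound of the form $\tilde{\mathcal O}(A(d_1,d_2,\kappa)(1+B))$ can have a polynomially smaller factor $A$ than ours. We do not prove that the dual term must be multiplied by $B$ when $B$ is large.

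## 5 Conclusions

Choosing the better of the two subroutines solves (1) with $\tilde{\mathcal O}((d_1+d_2\min\{d_2,\sqrt\kappa\})\epsilon^{-2})$ function values. The coefficient of $d_1$ is now polylogarithmic. It was $\kappa$ in [1], and $\min\{d_2,\sqrt\kappa\}$ for the best finite-difference methods. Our logarithmic factors are large and not optimized, and we make no claim about practical speed. The stochastic problems of [1] are not treated here.

## References

[1] Z. Wang, K. Balasubramanian, S. Ma, M. Razaviyayn. Zeroth-order algorithms for nonconvex-strongly-concave minimax problems with improved complexities. arXiv:2001.07819.

[2] S. Liu et al. Min-max optimization without gradients: convergence and applications to black-box evasion and poisoning attacks. ICML, 2020.

[3] T. Xu, Z. Wang, Y. Liang, H. V. Poor. Gradient free minimax optimization: variance reduction and faster convergence. arXiv:2006.09361.

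[4] Z. Xu, Z.-Q. Wang, J.-L. Wang, Y.-H. Dai. Zeroth-order alternating gradient descent ascent algorithms for a class of nonconvex-nonconcave minimax problems. arXiv:2211.13668.

[5] T. Lin, C. Jin, M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. ICML, 2020.

[6] T. Lin, C. Jin, M. I. Jordan. Near-optimal algorithms for minimax optimization. arXiv:2002.02417.

[7] S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, N. He. The complexity of nonconvex-strongly-concave minimax optimization. arXiv:2103.15888.

[8] E. Gladin et al. Solving smooth min-min and min-max problems by mixed oracle algorithms. arXiv:2103.00434.

[9] I. Fomin, A. V. Gasnikov. Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441.

[10] Y. Dorn et al. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345.

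[11] Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.

[12] S. Chubanov. A strongly polynomial algorithm for linear systems having a binary solution. Math. Program. 134, 2012. See also A. Basu, J. De Loera, M. Junod, arXiv:1204.2031.

[13] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math. 10, 1960.

[14] Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. Found. Comput. Math. 17, 2017.

[15] S. G. Bobkov, F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. J. Funct. Anal. 163, 1999.

[16] C. Dwork, M. Naor, T. Pitassi, G. N. Rothblum. Differential privacy under continual observation. STOC, 2010.

[17] A. Rakhlin, K. Sridharan. Optimization, learning, and games with predictable sequences. NeurIPS, 2013.

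[18] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

[19] R. Kleinberg, Y. Li, Y. Yuan. An alternative view: when does SGD escape local minima? ICML, 2018.

## Appendix A. Technical Preparations

We use two standard facts. First, Gaussian concentration gives, for $\xi\sim N(0,I_k)$,

$$\big|\|\xi\|-\sqrt k\big|\le C\sqrt L\quad\text{with probability at least }1-e^{-20L}.\tag{3}$$

Second, if $F$ is nonnegative and $K$-smooth on $\mathbb R^{d_1}$, one gradient step gives Glaeser's inequality

$$\|\nabla F(x)\|^2\le2KF(x).\tag{4}$$

In a local problem, put $a_y(x):=c(y)+\langle\phi(y),x\rangle$. Then

$$a_y(x)+\tfrac12\|x\|^2\le h(x,y)\le a_y(x)+\tfrac32\|x\|^2.\tag{5}$$

**Lemma A.1.** *Let $(x^\star,y^\star)$ be the saddle point of a regular local problem. Then $y^\star\in\mathcal Y_0$, and $h(x,y^\star)\ge1$ for all $x$. Every $y\in\mathcal Y_0$ satisfies $\|\phi(y)\|\le4\sqrt\kappa$ and $c(y)\le2+3\|\phi(y)\|$.*

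*Proof.* We have $h(x,y^\star)\ge h(x^\star,y^\star)\ge1$. By (5) and strong concavity,
$$a_y(x^\star)+\tfrac12\|x^\star\|^2\le h(x^\star,y)\le2-\tfrac1{2\kappa}\|y-y^\star\|^2 .$$
At $y=y_0$ we have $a_{y_0}(x^\star)\ge-\|x^\star\|/2$. This gives $\|x^\star\|\le3$ and $\|y_0-y^\star\|\le3\sqrt\kappa$. The same display now bounds $c(y)$. The bound on $\phi$ holds because $\phi$ is $1$-Lipschitz. ∎

In both subroutines $J+1\le L$ and $\sigma_0\ge e^{-L}$. On a regular problem, every argument of `Sample` has norm at most $C\sqrt\kappa\le e^L$. So the next lemma applies to all calls.

**Lemma A.2.** *Let $\|v\|\le e^L$ and $\sigma_0\ge e^{-L}$. On an enlarged probability space there is a vector $\xi$ that is $N(0,I_{d_1})$ conditionally on everything preceding the call, and has the following property. With conditional probability at least $1-e^{-10L}$, `Sample`$(v)$ uses at most $C(L^2+\|v\|^2/\sigma_0^2)$ queries and returns $\hat v$ with*
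$$\|\hat v-v-\sigma_0\xi\|\le CL\sigma_0 .$$

*Proof.* First suppose that derivatives are exact. In $\mathbb R^{d_1+1}$, put $\tilde v=(v,\sigma_0)$, $\tilde u_i=(u_i,\gamma_i)$, $\omega=\tilde v/\|\tilde v\|$ and $q=\|\tilde v\|/\sigma_0$. Let $\beta_i=\langle\omega,\tilde u_i\rangle$ and $\chi_k=\|(\beta_1,\dots,\beta_k)\|$.

Since $b_i=q\sigma_0\beta_i$, the stopping rule is $q\le k/\chi_k$. It depends only on the $\beta_i$ and is met almost surely. At the stopping time,
$$\sum_{i\le k}\beta_i\tilde u_i/\chi_k=\chi_k\omega+\xi^\perp,$$
where $\xi^\perp\sim N(0,I-\omega\omega^\top)$ conditionally on all the $\beta_i$. Take an independent $\beta_0\sim N(0,1)$, and let $\xi$ consist of the first $d_1$ coordinates of $\xi^\perp+\beta_0\omega$. Then $\xi$ is standard Gaussian, and
$$\|\hat v-v-\sigma_0\xi\|\le\sigma_0(|\chi_k-q|+|\beta_0|).$$

Let $k_1=\lceil L^2+4q^2\rceil\le e^{5L}$. By (3), outside an event of probability $e^{-14L}$, we have $|\beta_0|\le C\sqrt L$ and $|\chi_k-\sqrt k|\le C\sqrt L$ for all $k\le k_1$. Then $|k/\chi_k-\sqrt k|\le C\sqrt L$ for $L^2\le k\le k_1$, and the procedure stops by time $k_1$. At the stopping time $q\le k/\chi_k$, and either $k=L^2$ or $q>(k-1)/\chi_{k-1}$. In both cases $|\chi_k-q|\le CL$.

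Finally, given $u_i$, a finite difference shifts the mean of the Gaussian variable $b_i$ by at most $\nu$. This changes its law by at most $\nu/\sigma_0$ in total variation. So the actual run can be coupled to agree with the exact run for $k_1$ steps, except with probability $k_1\nu/\sigma_0\le e^{-14L}$. ∎

The dual iterates depend on the noise, so we need a deviation bound that is uniform over dual points.

**Lemma A.3.** *Let $\Xi\sim N(0,\sigma^2I_{d_1})$ and $n\le4L$. For $\theta\in\mathcal Y_0^n$, let $\varphi_\theta$ be $K$-smooth on $\mathbb R^{d_1}$, and suppose that $\nabla\varphi_\theta(x)$ is $e^{10L}K\sigma$-Lipschitz in $\theta$ for every $x$. Put $\bar\varphi_\theta=\mathsf E\varphi_\theta(\Xi)$. With probability at least $1-e^{-10L}$, for all $\theta$ and $x$,*
$$\varphi_\theta(x)\le\bar\varphi_\theta+\frac{\|\nabla\varphi_\theta(x)\|^2}K+CK\big(\|x-\Xi\|^2+\sigma^2L^2d_2\big).$$

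*Proof.* We use the dual form of Talagrand's Gaussian transportation inequality [15]:
$$\mathsf E\exp\Big(\inf_{x'}\Big\{\varphi(x')+\frac{\|x'-\Xi\|^2}{2\sigma^2}\Big\}\Big)\le\exp\big(\mathsf E\varphi(\Xi)\big).$$
It holds for bounded continuous $\varphi$, and by truncation for integrable continuous $\varphi$. Apply it to $\varphi_\theta/(4K\sigma^2)$ for a fixed $\theta$. By Markov's inequality, with probability at least $1-e^{-t}$,
$$\inf_{x'}\{\varphi_\theta(x')+2K\|x'-\Xi\|^2\}\le\bar\varphi_\theta+4K\sigma^2t .$$
Smoothness gives $\varphi_\theta(x)\le\varphi_\theta(x')+\|\nabla\varphi_\theta(x)\|^2/(2K)+K\|x-x'\|^2$. Hence, on this event, every $x$ satisfies
$$\varphi_\theta(x)\le\bar\varphi_\theta+\frac{\|\nabla\varphi_\theta(x)\|^2}{2K}+2K\|x-\Xi\|^2+4K\sigma^2t .$$

The set $\mathcal Y_0^n$ has an $e^{-11L}$-net of size at most $\exp(CL^2d_2)$. Take a union bound over the net, with $t$ a sufficiently large multiple of $L^2d_2$. By (3), we may also assume $\|\Xi\|\le\sigma e^L$.

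Replacing $\theta$ by a nearest net point changes $\nabla\varphi_\theta$ by at most $K\sigma e^{-L}$ everywhere. It therefore changes $\varphi_\theta(x)-\bar\varphi_\theta$ by at most
$$K\sigma e^{-L}\big(\|x\|+\sigma\sqrt{d_1}\big)\le CK\big(\|x-\Xi\|^2+\sigma^2\big).$$
The stated bound absorbs both changes. ∎

## Appendix B. Convergence Analysis of Algorithm 1

*Proof of Proposition 3.1.* There are at most $CL$ values of $\Gamma$, so there are at most $CL^7S\le e^L$ subroutine calls. Let $\mathcal E$ be the event that every call on a regular problem returns a good point. Its probability is at least $1-e^{-7L}$.

Fix $s$. Let $(\hat x_s,\hat y_s)$ be the saddle point of $h_s$, and let $h_s^*$ be its value. Call $h_s^*-h_s(z,y)$ the *gap*. It never increases during Step 3.

*Initial gap.* In Step 2, smoothness, concavity and the choice of $y$ give
$$h_s(z',y)\ge h_s(z',\hat y_s)-\delta D-D^2/2\ge h_s^*-(D+\delta)^2/2 .$$
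Also $\|\nabla_xh_s(z',y)\|\le D+\delta$, so strong convexity gives $h_s(z,y)\ge h_s(z',y)-(D+\delta)^2/2$. The initial gap is thus at most $(D+\delta)^2$.

*One repetition.* Suppose that the gap lies in $[\Gamma,2\Gamma]$. Since $\delta_0/\sqrt\Gamma\le L^{-4}$, the local problem is regular. On $\mathcal E$, the point $\bar y$ is good. Put $\theta=1/(2nL^3)$, so that $\theta\rho(\bar y)\in[L^{-3}/4,L^{-3}/2]$. By concavity and (5), for all $x$,
$$\begin{aligned}h(x,(1-\theta)y_0+\theta\bar y)&\ge\theta c(\bar y)+\langle(1-\theta)\phi(y_0)+\theta\phi(\bar y),x\rangle+\tfrac12\|x\|^2\\&\ge L^{-3}\theta\rho(\bar y)-(\theta\rho(\bar y))^2-L^{-8}\ \ge\ L^{-6}/8 .\end{aligned}$$
So the gap drops by at least $\Gamma L^{-6}/8$. By induction, on $\mathcal E$ the gap is below $\Gamma$ at the end of the phase with parameter $\Gamma$.

The last phase has $\Gamma\le\delta^2/16$. With $r=\|z-\hat x_s\|$, strong convexity gives $h_s^*\ge h_s(\hat x_s,y)\ge h_s(z,y)-\delta_0r+r^2/2$. Hence $\|x_{s+1}-\hat x_s\|\le\delta$ on $\mathcal E$. In every run we have the weaker bound $\|x_{s+1}-\hat x_s\|\le\|\nabla_xh_s(z,\hat y_s)\|\le D+\delta$.

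*Outer loop.* The point $\hat x_s$ minimizes the $4\kappa\ell$-smooth function $g+\ell\|\cdot-x_s\|^2$. If $\|x_{s+1}-\hat x_s\|\le r$ for all $s$, then

$$g(x_{s+1})+\ell\|x_{s+1}-x_s\|^2\le g(x_s)+2\kappa\ell r^2,\tag{6}$$

and $\|\nabla g(x_{s+1})\|\le2\ell\|x_{s+1}-x_s\|+4\kappa\ell r$. Summing (6) gives
$$\|\nabla g(\bar x)\|\le2\ell\sqrt{\Delta/(\ell S)+2\kappa r^2}+4\kappa\ell r .$$
This is at most $\epsilon/2$ for $r=\delta$, and at most $e^L\epsilon$ for $r=D+\delta$. Therefore $\mathsf E\|\nabla g(\bar x)\|^2\le\epsilon^2/4+e^{-5L}\epsilon^2\le\epsilon^2$.

*Cost.* In every run, (6) and the smoothness of $g$ give $\|\nabla g(x_s)\|^2\le4\kappa\ell(\Delta+2S\kappa\ell(D+\delta)^2)$. So `Min` starts within distance $\|\nabla g(x_s)\|/\ell+D\le e^{CL}\delta_0$ of the minimizer. Use step size $1/3$ and gradient error at most $\delta_0/100$, and stop when the computed gradient has norm at most $\delta_0/2$. The exact iteration contracts by $2/3$, so this takes at most $CLd_1$ queries. Summing over all repetitions gives the stated count. ∎

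## Appendix C. Convergence Analysis of `ZO-CM` (Algorithm 2)

We analyze the subroutine on a regular problem, without the query cap.

**Lemma C.1.** *Algorithm 2 makes at most $CLd_2$ cuts.*

*Proof.* Let $\mathcal K_0$ be the initial set. It contains $y_0$. It also contains $y^\star\ne y_0$, because $\langle\nabla_yh(0,y_0),y^\star-y_0\rangle\ge h(0,y^\star)\ge1$ and the gradient error is at most $\nu$.

For $y\in\mathcal K_0$, smoothness gives $c(y)\ge-6\kappa$. By (5) and Lemma A.1, $h(x,y)\ge c(y)-\|\phi(y)\|^2/2\ge-14\kappa$ for all $x$. By concavity, every point $y$ of
$$\mathcal K_*:=y^\star+(\mathcal K_0-y^\star)/(120\kappa)$$
satisfies $h(x,y)\ge7/8$ for all $x$.

A cut is made only when $h(x,w)<3/4$. In that case $\langle\nabla_yh(x,w),y-w\rangle\ge1/8$ for all $y\in\mathcal K_*$, and this inner product stays positive for the computed gradient. So $\mathcal K_*$ is never cut, and each cut is proper within the affine hull of $\mathcal K_0$.

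By Grünbaum's theorem [13], a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Comparing volumes in the affine hull bounds the number of cuts by $Cd_2\log(120\kappa)$. ∎

There are therefore at most $CLd_2\le e^L$ calls to `Norm` and `Sample`. With probability at least $1-e^{-8L}$, every such call satisfies the following.

- **(a)** `Norm`$(y)$ returns $n$ with $|n/\rho(y)-1|\le L^{-2}$.
- **(b)** `Sample`$(v)$ obeys Lemma A.2, and $\|\hat v-v\|\le CL^{-5}$.
- **(c)** $\langle\phi(y),\hat v-v\rangle\ge-CL^{-2}t_0\,\rho(y)$ for all $y\in\mathcal Y_0$.

Items (a) and (b) follow from (3) and Lemma A.2. For (c), note that $\phi/\rho$ is $1$-Lipschitz, being the projection of $\phi$ onto the unit ball. Apply Lemma A.3 to $\varphi_y(x)=-\langle\phi(y),x\rangle/\rho(y)$, with $\sigma=1$, $K=1/(L\sqrt{d_2})$ and $x=\Xi=\xi$. This gives $\langle\phi(y),\xi\rangle\ge-CL\sqrt{d_2}\,\rho(y)$. Item (c) follows from Lemma A.2 and $L\sqrt{d_2}\,\sigma_0\le L^{-5}N^{-1/2}\le L^{-2}t_0$.

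We work on this event. Since $t_j\le4L^{-3}2^{(j-J)/2}$, items (a) and (b) show that all points $u,u',x$ in the algorithm have norm at most $CL^{-3}$.

**Lemma C.2.** *The output $y$ of `Merge`$(u,j)$ satisfies $a_y(u)\ge\frac12-jL^{-2}+t_j\rho(y)$.*

*Proof.* We use $\|\phi\|^2\ge\rho(\rho-1)$ throughout. For $j=0$, the acceptance test, (5), (a) and (c) give
$$a_w(u)=a_w(x)+\langle\phi(w),u-x\rangle\ge\tfrac34-CL^{-3}+(2-CL^{-2})t_0\rho(w),$$
which proves the claim.

Let $j\ge1$. Put $t=t_{j-1}$, $b=\frac12-(j-1)L^{-2}$, $e_i=\phi(y_i)/n_i$ and $r=\|e_1+e_2\|$. By induction, (a) and (c),
$$\frac{a_{y_1}(u)-b}{n_1}\ge t(1-L^{-2}),$$
$$\frac{a_{y_2}(u)-b}{n_2}=\frac{a_{y_2}(u')-b}{n_2}+\langle e_2,u-u'\rangle\ge t\big(1+\langle e_1,e_2\rangle-CL^{-2}\big).$$
Since $\|e_i\|\le1+CL^{-2}$, we have $\langle e_1,e_2\rangle\ge r^2/2-1-CL^{-2}$. Adding the two bounds and using the AM–GM inequality,
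$$\sum_{i=1,2}\frac{a_{y_i}(u)-b}{n_i}\ge t\big(1-CL^{-2}+r^2/2\big)\ge t\,r\sqrt{2(1-CL^{-2})}\ge t_jr .$$

Let $y$ be the output, and put $x=u-t_j\phi(y)/\rho(y)$. Then $\|x-u\|\le t_j$. By concavity and (5),
$$\Big(\frac1{n_1}+\frac1{n_2}\Big)(h(x,y)-b)\ge\sum_{i=1,2}\frac{a_{y_i}(x)-b}{n_i}\ge t_jr-\|x-u\|\,r\ge0 .$$
The upper bound in (5) now gives
$$a_y(u)\ge b-\tfrac32\|x\|^2+t_j(\rho(y)-1)\ge b-L^{-2}+t_j\rho(y).\qquad∎$$

*Proof of Theorem 1.* Lemma C.2 with $u=0$ and $j=J$ shows that the output is good.

By Lemma A.2, a call at height $j\ge1$ uses at most $CL^6(1+2^{j-J}(d_1+Nd_2))$ queries outside its recursive calls. There are $2^{J-j}$ such calls. At height $0$ there are at most $N+CLd_2$ trials. Each uses at most $CL^6(d_1/N+d_2)$ queries, including the gradient for a cut.

Since $d_2\le N<2d_2$, the total is at most $CL^7(d_1+d_2^2)\le Q$. Proposition 3.1 completes the proof. ∎

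## Appendix D. Convergence Analysis of `ZO-MAA` (Algorithm 3)

Again the problem is regular and the cap is removed. We omit the argument $H$ when it equals $H_I$. Put $F_I:=F_{I,1}$, so that $F_I=F_{I^-}+F_{I^+}$. Define
$$Z_I:=F_I-G_I,\qquad V:=\sum_I\|v_I\|^2+\sum_{I\text{ leaf}}\|v'_I\|^2,\qquad W:=\sum_{k=1}^N\|w_k-w_{k-1}\|^2 .$$

The function $P(x;\cdot)$ is positively homogeneous and superadditive, hence concave. The function $F_{I,R}$ is $15N/R$-smooth in $x$. We bound $\sum_IG_I(X_I)$ from below using the dual steps, and from above using the primal steps.

**Lemma D.1.** $\displaystyle\sum_IG_I(X_I)\ge(J+1)N+\frac{L^2}{2N}W-\frac{CN}{L^2}$.

*Proof.* Superadditivity gives $F_{I,R}(x;H+(y^\star,1))-F_{I,R}(x;H)\ge h(x,y^\star)\ge1$. Hence $\Psi_k(y^\star)\ge J+1$.

The map $w\mapsto F_{I,R}(x;H+(w,1))$ is concave and $R/N$-smooth on $\mathcal Y_0$, and its weight in $G_I$ is at most $1/R$. So $\Psi_k$ is concave and $\lambda/2$-smooth. Its computed gradient has error at most $L\nu$. Concavity, smoothness and the optimality condition of the projection yield
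$$\Psi_k(w_k)\ge\Psi_k(y^\star)+\frac\lambda2\big(\|w_k-y^\star\|^2-\|w_{k-1}-y^\star\|^2\big)+\frac\lambda4\|w_k-w_{k-1}\|^2-6\sqrt\kappa L\nu .$$
Sum over $k$. The left side telescopes within each block to $\sum_IG_I(X_I)$. On the right, $\frac\lambda2\|y_0-y^\star\|^2\le9\kappa L^2/N\le9N/L^2$, and the gradient errors total at most $1\le N/L^2$. ∎

The next lemma shows that $Z_I$ controls the nonlinearity of the coupling. It uses the dyadic telescoping familiar from Zygmund classes.

**Lemma D.2.** *For all $x$, we have $Z_I(x)\ge0$, $\|\nabla Z_I(x)\|^2\le CNZ_I(x)$, and*
$$\|\nabla F_I(x)-v_I\|^2\le C\big(LNZ_I(x)+|I|^2\|x\|^2\big).$$

*Proof.* Difference quotients of a concave function are nonincreasing, so $F_{I,R}-F_{I,2R}\ge0$ on all of $\mathbb R^{d_1}$. Comparing coefficients in (2) gives
$$Z_I=\sum_{R<M_I}\frac{F_{I,R}-F_{I,2R}}{2R}.$$
Thus $Z_I$ is nonnegative and $CN$-smooth, and (4) bounds its gradient.

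Each difference $F_{I,R}-F_{I,2R}$ is $CN/R$-smooth. By (4),
$$\sum_{R<M_I}\|\nabla F_{I,R}(x)-\nabla F_{I,2R}(x)\|^2\le CNZ_I(x).$$
There are at most $L$ terms, so $\|\nabla F_I(x)-\nabla F_{I,M_I}(x)\|^2\le CLNZ_I(x)$. Finally, $F_{I,M_I}$ is $15|I|$-smooth, and its gradient at $0$ is $v_I$. ∎

We now define noiseless versions of the primal points, using the actual dual iterates. Let $m_I=0$ for the root block. For $I$ of height $j\ge1$, let
$$m_{I^-}=m_I,\qquad m_{I^+}=m_I-\eta_jv_{I^-}.$$
Let $m'_I=m_I-\eta_0v'_I$ for a leaf, and $m'_I=m_I$ otherwise. Since $\eta_j\le2\alpha L$, we have $\|m'_I\|^2\le4\alpha^2L^3V$. Together with $\sum_I|I|^2\le2N^2$, this gives

$$\sum_I|I|^2(1+\|m'_I\|^2)\le2N^2+8V/L^5.\tag{7}$$

Put $\sigma^2=L\sigma_0^2$. A bar denotes convolution in $x$ with $N(0,\sigma^2I)$, with all dual points held fixed. Let $\mathcal Z:=\sum_I\bar Z_I(m'_I)\ge0$.

**Lemma D.3.** *With probability at least $1-e^{-8L}$, all calls to `Sample` obey Lemma A.2, and*
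$$\sum_IG_I(X_I)\le\sum_I\bar F_I(m'_I)-\frac{\mathcal Z}2+\frac{C\alpha V}L+\frac{CN}L .$$

*Proof.* The order of the calls is deterministic. So the vectors $\xi$ from Lemma A.2 and the vectors $\zeta$ are independent standard Gaussians. For a fixed block $I$, let
$$\Xi_I=\sigma_0\Big(\sqrt{L-n_I}\,\zeta-\sum\xi\Big),$$
where the sum is over the $n_I$ calls that contribute to $X_I$. Then $\Xi_I\sim N(0,\sigma^2I)$. On the events of Lemma A.2 and (3),
$$\|X_I-m'_I-\Xi_I\|^2\le CL^3\sigma^2,\qquad\|X_I-m'_I\|\le1 .$$

Consider the function $x\mapsto(F_I-Z_I/2)(m'_I+x)$. The functions $F_I$ and $Z_I$ are determined by the two points of $\mathcal Y_0$ obtained by normalizing $T_I$ and $H_I$. Likewise, each of the at most $J+1$ terms of $m'_I$ is determined by two points of $\mathcal Y_0$. Treat all these points as a free parameter $\theta\in\mathcal Y_0^n$, with $n\le2J+4$, and call the resulting function $\varphi_\theta$. It is $CN$-smooth, and its gradient is $CN$-Lipschitz in $\theta$.

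Apply Lemma A.3 with $K=NL^5=L/\alpha$. The conclusion is uniform in $\theta$ and $x$, so it holds at the realized $\theta$ and at $x=X_I-m'_I$. Since $K\sigma^2L^3d_2\le1/L$, we obtain
$$G_I(X_I)+\tfrac12Z_I(X_I)\le\bar F_I(m'_I)-\tfrac12\bar Z_I(m'_I)+\frac{\|\nabla(F_I-Z_I/2)(X_I)\|^2}K+\frac CL .$$
By Lemma D.2, the squared gradient is at most
$$C\big(\|v_I\|^2+LNZ_I(X_I)+|I|^2(1+\|m'_I\|^2)\big).$$
The term with $Z_I(X_I)$ is absorbed by the left side, because $CLN/K\le1/2$. Now sum over the $2N-1$ blocks and use (7). In total we excluded at most $6N$ events, each of probability at most $e^{-10L}$. ∎

**Lemma D.4.** *In every run,*
$$\sum_I\bar F_I(m'_I)\le2(J+1)Nc(\bar y)-\frac{2\alpha V}3+\alpha LW+\frac{C\mathcal Z}L+\frac{CN}{L^2}.$$

*Proof.* Let $E_I$ be the largest value of $\|\nabla\bar F_I(m)-v_I\|$ as $m$ ranges over $m'_I$, $m_I$ and, if $I$ has a parent $I'$, the point $m_{I'}$.

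At $m=m'_I$, Lemma D.2, Jensen's inequality and $\sigma^2d_1\le1$ bound the squared norm by
$$C\big(LN\bar Z_I(m'_I)+|I|^2(1+\|m'_I\|^2)\big).$$
The squared distances from the other points to $m'_I$, summed over $I$, total at most $C\alpha^2L^2V$. Since $\bar F_I$ is $CN$-smooth, (7) gives

$$E:=\sum_IE_I^2\le C\big(LN\mathcal Z+N^2+V/L^5\big).\tag{8}$$

Write $O$ for the root and $j(I)$ for the height of $I$. Additivity of $\bar F_I$ gives
$$\begin{aligned}\sum_I\bar F_I(m'_I)={}&(J+1)\bar F_O(0)+\sum_{j(I)\ge1}j(I)\big[\bar F_{I^+}(m_{I^+})-\bar F_{I^+}(m_I)\big]\\&+\sum_{I\text{ leaf}}\big[\bar F_I(m'_I)-\bar F_I(m_I)\big].\end{aligned}$$
Indeed, the sum of $\bar F_I(m_I)$ over height $j-1$ exceeds the sum over height $j$ by exactly the brackets at height $j$. Each such bracket is therefore counted at the $j$ heights $0,\dots,j-1$.

Since $F_O=2Nh(\cdot,\bar y)-Nh(\cdot,y_0)$, we have $\bar F_O(0)\le2Nc(\bar y)+CN\sigma^2d_1\le2Nc(\bar y)+CN/L^9$.

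Put $\alpha_j=\alpha(J+1-j)\le\alpha L$. For a block of height $j\ge1$, smoothness and $j\eta_j=2\alpha_j$ bound its term by
$$-2\alpha_j\langle v_{I^-},v_{I^+}\rangle+2\alpha LE_{I^+}\|v_{I^-}\|+CN\alpha^2L^2\|v_{I^-}\|^2 .$$
Additivity of the gradients at $m_I$ gives $\|v_I-v_{I^-}-v_{I^+}\|\le E_I+E_{I^-}+E_{I^+}$. Consequently,
$$-2\langle v_{I^-},v_{I^+}\rangle\le\|v_{I^-}\|^2+\|v_{I^+}\|^2-\|v_I\|^2+2\|v_I\|(E_I+E_{I^-}+E_{I^+}).$$

For a leaf $I=\{k\}$, the corresponding term is at most
$$\alpha_0\big(\|v_I-v'_I\|^2-\|v_I\|^2-\|v'_I\|^2\big)+2\alpha LE_I\|v'_I\|+CN\alpha^2L^2\|v'_I\|^2 .$$
Here $\|v_I-v'_I\|\le\|w_k-w_{k-1}\|$, because $\nabla_xP(0;(Y,a))$ is $1$-Lipschitz in $Y$.

Add these bounds. Among the main terms, $\|v_I\|^2$ has coefficient $\alpha_{j+1}-\alpha_j=-\alpha$ at every height $j$, where $\alpha_{J+1}=0$. The coefficient of $\|v'_I\|^2$ is $-\alpha_0\le-\alpha$. By Cauchy–Schwarz, the two sums total at most
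$$-\alpha V+\alpha LW+C\alpha L\sqrt{EV}+C\alpha V/L^2 .$$
Finally, Young's inequality and (8) give
$$C\alpha L\sqrt{EV}\le\frac{\alpha V}4+C\alpha L^2E\le\frac{\alpha V}4+C\Big(\frac{\mathcal Z}L+\frac N{L^2}+\frac{\alpha V}{L^3}\Big).\qquad∎$$

*Proof of Theorem 2.* Work on the event of Lemma D.3, and combine Lemmas D.1, D.3 and D.4. The terms in $\mathcal Z$ can be dropped because $C/L\le1/2$. The terms in $W$ can be dropped because $\alpha L\le L^2/(2N)$. What remains is
$$(J+1)N\le2(J+1)Nc(\bar y)-\alpha V/2+CN/L .$$
With $r:=\sqrt V/N$, this gives

$$c(\bar y)\ge\frac13+\frac{r^2}{4L^5}.\tag{9}$$

For the root, $v_O=N(2\phi(\bar y)-\phi(y_0))$, so $\rho(\bar y)\le1+r$. By the AM–GM inequality, the right side of (9) is at least $L^{-3}(1+r)$. Hence $\bar y$ is good.

Inequality (9) also bounds the cost. Lemma A.1 gives $c(\bar y)\le5+3r$, so $r\le CL^5$. By Lemma A.2, the fewer than $2N$ calls to `Sample` use at most
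$$C\big(NL^2+\alpha^2L^2V/\sigma_0^2\big)\le CL^{14}(d_1+Nd_2)$$
queries. The dual gradients use at most $CNL^2d_2$ queries. Since $N<2L^2\sqrt\kappa$, the total is at most $CL^{16}(d_1+\sqrt\kappa\,d_2)\le Q$. Proposition 3.1 completes the proof. ∎

## Appendix E. Proof of the Lower Bounds

We use two results. Both concern randomized algorithms with exact values, unrestricted queries and success probability $2/3$.

- **[11, Theorem 2.3].** Let $B=\ell\Delta/\epsilon^2\ge C$ and $d\ge CB\log(2+B)$. Finding $x$ with $\|\nabla q(x)\|\le\epsilon$, for $\ell$-smooth $q$ on $\mathbb R^d$ with initial gap at most $\Delta$, requires $\Omega(dB)$ queries.
- **[10, Corollary 2.4].** Let $0<\mu\le1$ and $0<\varepsilon\le1/32$. Consider $1$-smooth, $\mu$-strongly convex $q$ on $\mathbb R^d$ with minimizer in the unit ball. Minimizing $q$ to accuracy $\varepsilon$ requires $\Omega(d\min\{d,\mu^{-1/2},\varepsilon^{-1/2}\})$ queries.

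*Proof of Theorem 3.* For Part 1, take $\mathcal Y=\{0\}$ and $f(x,y)=q(x)-\tau\|y\|^2/2$, and apply the first result.

For Part 2, rescaling variables and values shows that the task depends only on $d_1$, $d_2$, $\kappa$, $B$ and $\ell D/\epsilon$. The instance of Part 1, with $\ell=\mu=1$, $\Delta=1/2$ and $\epsilon=1/4$, gives $Q=\Omega(d_1)$ by the second result.

For the dual term, set $\ell=3$ and $\tau=3/\kappa$. Let $q$ be $1$-smooth and $2\tau$-strongly convex on $\mathbb R^{d_2}$, with minimizer $y^*$ in the unit ball. Identify $\mathbb R^{d_2}$ with a coordinate subspace of $\mathbb R^{d_1}$, and let $\Pi$ be the projection onto it. Put
$$f(x,y)=\tfrac12\|x-\sqrt\tau\,y\|^2-q(y),\qquad x^*=\sqrt\tau\,y^* .$$
This function is $3$-smooth and $\tau$-strongly concave in $y$. One value of $f$ costs one value of $q$.

Suppose we know a point $x_0$ with $\|x_0-x^*\|\le r$. Let $\mathcal Y$ be the ball with center $\Pi x_0/\sqrt\tau$ and radius $r/\sqrt\tau$. It contains $y^*$. Since $q(y)-q(y^*)\ge\tau\|y-y^*\|^2$,
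$$\tfrac12\|x-x^*\|^2\le g(x)+q(y^*)\le\|x-x^*\|^2 .$$
Thus $x^*$ minimizes the $1$-strongly convex function $g$, and we may take $\Delta=r^2$. For $\epsilon=r/6$, this instance has $B=108$ and $\ell D/\epsilon\le21\sqrt\kappa$. So the algorithm returns a point within $r/6$ of $x^*$ with probability at least $2/3$.

Run it independently $\mathcal O(\log\kappa)$ times, and select an output that lies within $r/3$ of more than half of the outputs. Except with probability $1/\kappa$, such an output exists and lies within $r/2$ of $x^*$.

Start from $x_0=0$ and $r=\sqrt\tau$. After at most $\log_2\kappa$ such rounds, with probability at least $2/3$ we have a point $x$ with $\|x-x^*\|\le\tau$. Then $q(\Pi x/\sqrt\tau)-q(y^*)\le\tau/2$. The second result, with $\mu=2\tau$ and $\varepsilon=\tau/2$, gives $Q\log^2\kappa=\Omega(d_2\min\{d_2,\sqrt\kappa\})$. ∎
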